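# The local dimension of scalar-on-function regression: a Marstrand theorem in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of local linear scalar-on-function regression, including extremile regression, rests on two design conditions: the ratios of small ball probabilities converge, and the directions from the target curve to its neighbours have a nondegenerate limiting second moment $\Gamma$. This paper determines how the first condition restricts $\Gamma$, for an arbitrary distribution on a separable Hilbert space. Consider the curves at which the small ball probability is regularly varying with index $d\in(0,\infty)$. At almost every such curve, and outside a set of bandwidths of logarithmic density zero, the mean direction tends weakly to zero, and every weak limit $\Gamma$ satisfies $d\Gamma\le I$ and has rank $d$ or at most $d-1$. In finite dimension this gives Marstrand's theorem. Under rapid variation, the limit $\Gamma$ has trace at most $1/2$ almost everywhere that it exists. In infinite-dimensional spaces, matching constructions complete the classification of the limits that can occur with positive probability. We derive consequences for the design conditions, the bias of local constant extremiles, and the estimation of functional derivatives.

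## 1 Introduction

Nonparametric functional data analysis predicts a response at a curve $x$ from the observed curves close to $x$. Its accuracy depends on how many neighbours there are and on the directions in which they lie. In $\mathbb R^n$, a design density settles both matters. In a function space there is no reference density, so the two are handled by separate assumptions.

The number of neighbours is described by the limit of ratios of small ball probabilities [6]. For the directions, Ferraty and Nagy [7] assume that their moments converge and that the limiting second moment $\Gamma$ is positive definite on the span of $K$ basis functions, where $K\to\infty$. Battagliola and Bladt [3] use both assumptions to extend extremile regression [5] to functional covariates, and name Gaussian processes as an example. Other local polynomial methods are studied in [2, 4, 10]. Mas [13] analyses local covariance operators under distributional assumptions, and Azaïs and Fort [1] show that a different small ball hypothesis forces the space to be finite-dimensional.

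Geometric measure theory suggests that the number of neighbours constrains their directions. Marstrand [12] proved that if the balls of a measure on $\mathbb R^n$ have mass asymptotic to a positive multiple of $h^d$ on a set of positive measure, then $d$ is an integer. Preiss [16] proved that the measure is rectifiable there. Both conclusions fail in Hilbert space, where Schoenberg's helices [17] have every dimension $d>1$.

In this paper we prove a form of Marstrand's theorem that holds in every separable Hilbert space. At almost every curve with small ball index $d\in(0,\infty)$, and at most bandwidths, the neighbours spread along at most $d$ fixed directions. The rest of their variation is asymptotically invisible to every fixed score. We also treat the infinite index, and we classify the limiting moments that can occur with positive probability. It follows that, for a finite positive index, the design conditions of [3, 7] can hold only on a null set of target curves, whatever the distribution of the covariate.

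Several tools are borrowed. Blow-ups and Gaussian integrals against uniform measures come from [11, 16]. The principle that a typical point and its neighbours see the same scenery is from [9, 14], and the tree in our last construction adapts one of Preiss [15]. The main new steps are an almost orthogonality of local moments across scales, which replaces finite-dimensional compactness, and a splitting lemma for uniform measures in Hilbert space.

Section 2 introduces the design conditions, and Section 3 states the main results. Section 4 applies them to regression, and Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Local linear and extremile regression

Let $E$ be a real separable Hilbert space with orthonormal basis $(\phi_j)$, and let $\mathcal P_K$ be the projection onto $\mathcal F^K=\operatorname{span}(\phi_1,\dots,\phi_K)$. The covariate $X$ has an arbitrary Borel law $\mu$ on $E$, and "almost every" refers to $\mu$.

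For a response $Y\in[0,1]$ with conditional distribution function $F(\cdot|x)$, the extremile of level $\tau\in(0,1)$ is
$$\xi_\tau(x)=\int_0^1\{1-K_\tau(F(y|x))\}\,dy. \tag{1}$$
Here $K_\tau(t)=t^{\log(1/2)/\log\tau}$ for $\tau\ge1/2$, and $K_\tau(t)=1-K_{1-\tau}(1-t)$ otherwise.

Local linear regression fits the responses on the scores $\langle\phi_j,X_i-x\rangle$, $j\le K$, with weights $L(\|X_i-x\|/h)$. For extremiles, the weights are multiplied by $K_\tau'(\hat F(Y_i|x))$. In both cases the analysis inverts a matrix of local moments of the scores.

### 2.2 Small ball order and local directions

Fix $x\in E$, and put
$$R=\|X-x\|,\qquad U=(X-x)/R,\qquad \pi_x(h)=\Pr(R\le h).$$
We say that $x$ has **order** $d\in(0,\infty]$ if $\pi_x(h)>0$ for all $h>0$ and
$$\lim_{h\downarrow0}\frac{\pi_x(sh)}{\pi_x(h)}=s^d,\qquad 0<s<1,$$
where $s^\infty=0$. Such a curve is not an atom, so $U$ is well defined. Set
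$$\beta_h(x)=\mathbb E(U\mid R\le h),\qquad \Gamma_h(x)=\mathbb E(U\otimes U\mid R\le h).$$

Limits of these quantities are taken weakly, that is, entry by entry in the basis. Every sequence of bandwidths has a subsequence along which they converge. Although $\operatorname{tr}\Gamma_h=1$, a weak limit can have smaller trace.

A curve has **type** $(d,\beta,\Gamma)$ if it has order $d$, and $\beta_h\to\beta$ and $\Gamma_h\to\Gamma$ as $h\downarrow0$. It is **nondegenerate** if, in addition, $\Gamma$ is positive definite on every $\mathcal F^K$. The conditions of [3] imply that the target curve is nondegenerate; see Appendix A.2.

## 3 Local structure of functional designs

### 3.1 Curves of finite order

A set $\mathcal H\subset(0,1]$ has logarithmic density one if
$$\int_\delta^1 1_{\mathcal H}(h)\,\frac{dh}{h}\sim\log(1/\delta)\qquad\text{as }\delta\downarrow0.$$

For $d>1$, let $\zeta_d$ have density proportional to $(1-t^2)^{(d-3)/2}$ on $(-1,1)$, and let $\zeta_1$ be a symmetric sign. Then $\mathbb E\zeta_d^2=1/d$. For integer $d$, this is the law of one coordinate of a uniform unit vector in $\mathbb R^d$. Let $\varrho_d$ be independent of $\zeta_d$, with distribution function $s^d$ on $[0,1]$.

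**Theorem 3.1 (Finite order).** *For almost every curve $x$ of finite order $d=d(x)$, there is a set $\mathcal H_x$ of logarithmic density one with the following properties. Suppose that $h_n\to0$ in $\mathcal H_x$ and $\Gamma_{h_n}(x)\to\Gamma$. Then:*

1. *$0\le d\,\Gamma\le I$.*
2. *Either $\operatorname{rank}\Gamma=d$ or $\operatorname{rank}\Gamma\le d-1$. In particular, $d\ge1$.*
3. *For every $v\in E$, conditionally on $R\le h_n$,*
$$\big(\langle U,v\rangle,\;R/h_n\big)\ \Longrightarrow\ \big(\sqrt{d\langle\Gamma v,v\rangle}\,\zeta_d,\;\varrho_d\big).$$

*Consequently, $\beta_h(x)\to0$ weakly as $h\to0$ in $\mathcal H_x$.*

The theorem makes no assumption on the directions. If $E$ is finite-dimensional, then $\operatorname{tr}\Gamma=1$, and
$$d=\operatorname{tr}(d\Gamma)\le\operatorname{rank}\Gamma\le d.$$
Thus $d$ is an integer, which is Marstrand's theorem.

In infinite dimension, trace can be lost. For example, let $X=A1_{[0,T]}$ in $L^2[0,1]$, with $A$ and $T$ independent and uniform on $(0,1)$. Near the curve with parameters $(a,t)$, the squared distance is asymptotic to $t(A-a)^2+a^2|T-t|$. The order is three, while $\Gamma$ has rank one and trace $1/3$.

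The exceptional null set cannot be removed. If $X=T\Theta$, with $\Theta$ a random unit vector independent of $T$, then the origin has order one and $\Gamma=\mathbb E(\Theta\otimes\Theta)$, which can have infinite rank.

### 3.2 Curves of infinite order

**Theorem 3.2 (Infinite order).**

1. *For every $K$, the quantity $\{\operatorname{tr}(\mathcal P_K\Gamma_h(x)\mathcal P_K)-1/2\}_+$ tends to zero in $\mu$-measure on the set of curves of infinite order. Hence $\operatorname{tr}\Gamma\le1/2$ at almost every curve that has a type $(\infty,\beta,\Gamma)$.*
2. *Let $\phi$ be a unit vector. The curves that have a type $(\infty,\beta,\Gamma)$ with $\Gamma\phi\ne0$ meet every line parallel to $\phi$ in a set of length zero. They therefore form a $\mu$-null set if $\langle X,\phi\rangle$ has a conditional density given the component of $X$ orthogonal to $\phi$.*

### 3.3 Attainable types

Let $\beta\in E$, and let $\Gamma$ be a nonnegative operator. Call $(d,\beta,\Gamma)$ **admissible** if one of the following holds:

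- **(a)** $0<d<\infty$, $\beta=0$, $d\Gamma\le I$, and $d-\operatorname{rank}\Gamma\in\{0\}\cup[1,\infty)$.
- **(b)** $d=\infty$, $\beta\otimes\beta\le\Gamma$, and $\operatorname{tr}\Gamma\le1/2$.

**Theorem 3.3 (Classification).** *Let $E$ be infinite-dimensional. For every law $\mu$, almost every curve that has a type has an admissible one. Conversely, for every admissible triple there is a law under which the curves of that type have positive probability.*

## 4 Application to scalar-on-function regression

We begin with the design conditions themselves.

**Corollary 4.1 (Design conditions).** *Let $E$ be infinite-dimensional.*

1. *For almost every $x$ of finite order $d$ and every $K>d$, the smallest eigenvalue of $\mathcal P_K\Gamma_h(x)\mathcal P_K$ on $\mathcal F^K$ tends to zero along $\mathcal H_x$. In particular, the nondegenerate curves of finite order form a null set.*
2. *Suppose that one score $\langle X,\phi_j\rangle$ has a conditional density given the others, or that $\mu$ is absolutely continuous with respect to a Gaussian measure. Then the nondegenerate curves of all orders in $(0,\infty]$ form a null set.*

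By Theorem 3.3, the second assertion is false without some hypothesis on $\mu$.

The usual motivation for a local linear fit is to remove a bias term of order $h$ [6, 7]. At almost every curve of finite order, that term already vanishes for the local constant fit along $\mathcal H_x$. Let $L\ge0$ be continuous and not identically zero on $[0,1]$, and zero on $(1,\infty)$. Write
$$S_hg(x)=\frac{\mathbb E\{g(X)L(R/h)\}}{\mathbb E L(R/h)}.$$

**Corollary 4.2 (First-order bias).** *For almost every $x$ of finite order, the following hold as $h\to0$ in $\mathcal H_x$.*

1. *$S_hg(x)=g(x)+o(h)$ for every Borel function $g$ that is Fréchet differentiable at $x$.*
2. *Suppose that $Y\in[0,1]$, that every $F(y|\cdot)$ is Fréchet differentiable at $x$, and that $\sup_y|F(y|z)-F(y|x)|=O(\|z-x\|)$. Then, for each $\tau$, the extremile of the smoothed distribution function $y\mapsto S_hF(y|\cdot)(x)$ is $\xi_\tau(x)+o(h)$.*

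Finally, the loss of rank limits every estimator of the functional derivative. Consider $n$ independent observations from $Y=g(X)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$. In this location model, every extremile has derivative $g'$.

Let $\mathcal G$ be the class of functions with $|g|\le1$, $\|g'\|\le1$ and $g'$ 1-Lipschitz. With a nondegenerate design matrix, the local linear slope has error terms of order $h$ and $h^{-1}\{n\pi_x(h)\}^{-1/2}$, apart from the projection error [7]. They balance at
$$h_n^*=\inf\{h:nh^4\pi_x(h)\ge1\}.$$

**Corollary 4.3 (Functional derivatives).** *For almost every $x$ of finite order $d$ and every $K$ with $d<K\le\dim E$,*
$$\limsup_{n\to\infty}\ \frac1{h_n^*}\ \inf_{\hat b}\ \sup_{g\in\mathcal G}\ \mathbb E\|\hat b-\mathcal P_Kg'(x)\|=\infty,$$
*even if $\mu$ is known.*

## 5 Conclusion

Small ball probabilities and local moments cannot be prescribed independently at typical curves. For a finite index, at almost every curve and at most bandwidths, the index bounds the rank of the limiting design matrix, and together they determine the limiting law of every score. A theory of local linear regression with $K\to\infty$ that covers typical curves of finite order, or typical curves of a Gaussian process, must therefore allow degenerate limiting moments.

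We have not determined whether the exceptional bandwidths in Theorem 3.1 are necessary. Also, the constructions in Theorem 3.3 concern moments over balls. We do not claim that they satisfy the differentiability conditions on moments over spheres used in [3, 7].

## A Proofs

### A.1 Notation for proofs

Balls $B(y,h)$ are closed, and $c,C$ denote positive constants. When $K$ is fixed, we write $V=\mathcal F^K$ and $\mathcal P=\mathcal P_K$. Put
$$G_h(z)=e^{-\|z\|^2/(2h^2)},\qquad u_h(y)=\int G_h(z-y)\,\mu(dz).$$
Let $Q_{h,y}$ be the law of $Z=(z-y)/h$ when $z$ has law $G_h(z-y)\mu(dz)/u_h(y)$. Denote its mean by $m_h(y)$ and its covariance operator by $\Sigma_h(y)$. An index $j$ in place of $h$ refers to the bandwidth $s_j=2^{-j}$.

A bounded nonnegative sequence is **negligible** if its Cesàro means tend to zero. Equivalently, it tends to zero along a set of integers of density one. For countably many negligible sequences $a^{(i)}$, one such set serves for all, as is seen by considering $\sum_i2^{-i}\min(1,a^{(i)}_j)$.

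The quantities $\pi_x(h)$, $\beta_h(x)$ and $\Gamma_h(x)$ are Borel in $x$ and right-continuous in $h$, so the sets defined by their limits are Borel. Call a compact set $A$ of curves of finite order **regular** if $d(\cdot)$ is continuous on $A$ and, for every $s>0$,
$$\pi_y(sh)/\pi_y(h)\to s^{d(y)}\quad\text{uniformly in }y\in A.$$
By the theorems of Egorov and Lusin, applied to rational $s$, countably many regular sets cover almost all curves of finite order.

### A.2 Assumptions

The following conditions from [3] are recalled only to relate them to our terminology.

- **(A5)** requires $\pi_x(sh)/\pi_x(h)\to\theta_x(s)$ for all $s>0$. The limit is monotone and multiplicative on $(0,1)$, so it equals $s^d$ there for some $d\in[0,\infty]$. The index is finite if the limits for $s>1$ are finite.
- **(A7)** requires $\theta_x(s)\ge s$ for $s>1$, and so excludes $d=0$.
- **(A3)** requires continuous differentiability at zero of $\mathbb E(\langle\phi_j,X-x\rangle\mid R=t)$ and of $\mathbb E(\langle\phi_i,X-x\rangle\langle\phi_j,X-x\rangle\mid R^2=t)$. Dividing by $t$ and averaging over a ball shows that $\beta_h$ and $\Gamma_h$ converge, with these derivatives as entries. It also requires the $K\times K$ block of $\Gamma$ to be positive definite.

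Imposed for arbitrarily large $K$, these conditions make $x$ nondegenerate. Conditions (H3) and (H5) of [7] do the same whenever the index is positive.

### A.3 Technical lemmas

In Lemmas A.1 and A.3–A.5, $A$ is a regular set.

#### Selection of the bandwidths

**Lemma A.1.** *Uniformly in $y\in A$ and $h>0$, we have $\pi_y(2h)\le C\pi_y(h)$, $u_h(y)\asymp\pi_y(h)$ and $\int e^{2\|Z\|}dQ_{h,y}\le C$. Moreover, for $\|z\|\le1$,*
$$\log u_h(y+hz)=\log u_h(y)+\langle m_h(y),z\rangle+O(\|z\|^2), \tag{2}$$
$$m_h(y+hz)=m_h(y)+(\Sigma_h(y)-I)z+O(\|z\|^2), \tag{3}$$
$$\Sigma_h(y+hz)=\Sigma_h(y)+O(\|z\|). \tag{4}$$
*For almost every $x\in A$ and all $M,s>0$, as $h\to0$,*
$$\frac{\mu(B(x,Mh)\setminus A)}{\pi_x(h)}\to0,\qquad \frac{\pi_y(sh)}{\pi_x(h)}\to s^{d(x)},\qquad \frac{u_h(y)}{u_h(x)}\to1, \tag{5}$$
*uniformly in $y\in A\cap B(x,Mh)$.*

*Proof.* The doubling bound holds for small $h$ by regularity. It holds for the remaining $h$ because $\inf_A\pi_y(h)>0$ by compactness. Hence $\pi_y(sh)\le Cs^C\pi_y(h)$ for $s\ge1$, which gives the bounds on $u_h$ and on the exponential moment.

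Let $\Lambda(z)=\log\int e^{\langle Z,z\rangle}dQ_{h,y}$. Its first three derivatives are uniformly bounded on the unit ball. Expanding the square in $G_h$ gives
$$\log\frac{u_h(y+hz)}{u_h(y)}=\Lambda(z)-\frac{\|z\|^2}2, \tag{6}$$
together with $m_h(y+hz)=\nabla\Lambda(z)-z$ and $\Sigma_h(y+hz)=\nabla^2\Lambda(z)$. Taylor's formula proves (2)–(4).

Let $A_\epsilon$ consist of those $x\in A$ for which $\mu(B(x,h)\setminus A)>\epsilon\pi_x(h)$ at arbitrarily small radii. The $5r$-covering lemma [8] provides disjoint such balls, of radii at most $\delta$, whose fivefold enlargements cover $A_\epsilon$. By doubling, the outer measure of $A_\epsilon$ is at most
$$C\epsilon^{-1}\mu\{z:0<\operatorname{dist}(z,A)\le\delta\}.$$
Letting $\delta\to0$ proves the first limit in (5).

For $T>M$,
$$\pi_x((T-M)h)\le\pi_y(Th)\le\pi_x((T+M)h).$$
Let $h\to0$, using regularity, and then let $T\to\infty$. This gives $\pi_y(h)/\pi_x(h)\to1$, and hence the second limit. The third follows by dominated convergence in $u_h(y)=\int_0^\infty\pi_y(sh)se^{-s^2/2}ds$. ∎

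The next lemma is a form of van der Corput's lemma.

**Lemma A.2.** *Let $(w_j)$ be bounded in $E$, and suppose that*
$$\rho_l=\limsup_N\frac1N\sum_{j\le N}|\langle w_j,w_{j+l}\rangle|\longrightarrow0\quad\text{as }l\to\infty.$$
*Then $|\langle w_j,v\rangle|$ is negligible for every $v\in E$.*

*Proof.* After changing signs, we may assume $\langle w_j,v\rangle\ge0$. For each $M$, convexity gives
$$\limsup_N\Big\|\frac1N\sum_{j\le N}w_j\Big\|^2\le\limsup_N\frac1N\sum_{j\le N}\Big\|\frac1M\sum_{l\le M}w_{j+l}\Big\|^2\le\frac1{M^2}\sum_{l,l'\le M}\rho_{|l-l'|}.$$
The right side tends to zero as $M\to\infty$. ∎

**Lemma A.3.** *Let $a_j:A\to[0,C]$ be $C/s_j$-Lipschitz. For almost every $x\in A$ at which $a_j(x)$ is negligible, and every $M$, the sequence $\sup_{A\cap B(x,Ms_j)}a_j$ is negligible.*

*Proof.* It suffices to treat a fixed integer $M$. For $x,y\in A$, put
$$\omega_j(x,y)=\frac{(M+2-\|x-y\|/s_j)_+}{\max\{u_j(x),u_j(y)\}},\qquad f_j(x)=\int_A\omega_j(x,y)\{a_j(y)-a_j(x)\}\,\mu(dy).$$
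Doubling gives $\int_A\omega_j(x,y)\mu(dy)\le C$. If $\|x-x'\|\le s_j$, then (2) gives
$$\int_A|\omega_j(x,y)-\omega_j(x',y)|\,\mu(dy)\le C\|x-x'\|/s_j.$$
Thus $f_j$ is bounded and $C/s_j$-Lipschitz. For $i\le j$, the symmetry of $\omega_j$ yields
$$\Big|\int_Af_if_j\,d\mu\Big|=\frac12\Big|\iint_{A\times A}\omega_j(x,y)\{f_i(y)-f_i(x)\}\{a_j(y)-a_j(x)\}\,d\mu\,d\mu\Big|\le C2^{i-j}.$$
Hence $N^{-1}\sum_{j\le N}f_j$ has squared $L^2$ norm $O(1/N)$. By the Borel–Cantelli lemma it tends to zero almost everywhere along square values of $N$, and by boundedness along all $N$.

It follows that $\int_A\omega_j(x,y)a_j(y)\mu(dy)$ is negligible at almost every $x$ where $a_j(x)$ is. Suppose that $a_j(y)\ge\epsilon$ for some $y\in A\cap B(x,Ms_j)$. Then $a_j\ge\epsilon/2$ on $A\cap B(y,c\epsilon s_j)$. By (5), for large $j$ the integral is then bounded below by a positive constant independent of $j$. Such indices therefore have density zero. ∎

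**Lemma A.4.** *For almost every $x\in A$, there is a set $J_x\subset\mathbb N$ of density one such that, for all $K$, $M$ and $l\in\mathbb Z$,*
$$\sup_{y\in A\cap B(x,Ms_j)}\Big\{\|\mathcal Pm_{j+l}(y)\|+\|\mathcal P(\Sigma_{j+l}(y)-\Sigma_{j+l+1}(y))\mathcal P\|\Big\}\to0$$
*as $j\to\infty$ in $J_x$.*

*Proof.* Fix $K$ and a curve $x$ satisfying (5). Moments without an argument are evaluated at $x$. For a fixed $l\ge0$, let $Z\sim Q_{j+l,x}$ and $y=x+s_{j+l}Z$. The event
$$\Omega_j=\{\|Z\|\le2^l,\ y\notin A\}$$
has probability $o(1)$ as $j\to\infty$. The constants $C$ below do not depend on $l$.

*First moments.* Outside $\Omega_j$,
$$|\langle m_j,Z\rangle|\le C2^{-l}\|Z\|^2+o(1).$$
For $\|Z\|\le2^l$ this follows from (2) and (5). For $\|Z\|>2^l$ it follows from the boundedness of $m_j$. Taking expectations gives
$$|\langle m_j,m_{j+l}\rangle|\le C2^{-l}+o(1).$$
By Lemma A.2, $\|\mathcal Pm_j\|$ is negligible. By (3) and Lemma A.3, so is $\sup_{A\cap B(x,Ms_j)}\|\mathcal Pm_j(\cdot)\|$, for almost every $x$ and all $M$. Denote this supremum for $M=1$ by $\eta_j$.

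*Second moments.* Let $v\in V$ be a unit vector. The same argument, with (3) in place of (2), shows that outside $\Omega_j$,
$$|\langle(\Sigma_j-I)v,Z\rangle|\le C2^{-l}\|Z\|^2+2^{l+1}\eta_j.$$
Since $\Sigma_{j+l}v=\mathbb E\{Z\langle Z-m_{j+l},v\rangle\}$, we obtain
$$|\langle(\Sigma_j-I)v,\Sigma_{j+l}v\rangle|\le C2^{-l}+C2^l\eta_j+o(1).$$
Put
$$w_j=\Sigma_jv-\Sigma_{j+1}v=(\Sigma_j-I)v-(\Sigma_{j+1}-I)v.$$
For $l\ge1$, the product $\langle w_j,w_{j+l}\rangle$ is a sum of four terms of the preceding kind. Lemma A.2 applies with $\rho_l\le C2^{-l}$, so $|\langle(\Sigma_j-\Sigma_{j+1})v,v\rangle|$ is negligible. By polarization, so is $\|\mathcal P(\Sigma_j-\Sigma_{j+1})\mathcal P\|$. By (4) and Lemma A.3, this extends to the supremum over $A\cap B(x,Ms_j)$ for almost every $x$.

Finally, choose one set of density one for all integers $K$, $M$ and $l$. ∎

#### Blow-ups

Call a measure $\nu$ on a Hilbert space **$d$-uniform** if its support $S$ contains $0$ and $\nu(B(z,r))=r^d$ for all $z\in S$ and $r>0$. We define $u_s$, $m_s$ and $\Sigma_s$ for $\nu$ as we did for $\mu$. Then $u_s=c_ds^d$ on $S$, for a constant $c_d>0$. The expansions (2)–(4) hold at points of $S$, since their proof used only doubling.

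**Lemma A.5.** *Let $x\in A$ satisfy (5) and the conclusion of Lemma A.4. Fix $K$, and let $j\to\infty$ in $J_x$. Along a subsequence, there is a $d(x)$-uniform measure $\nu$ on $V\oplus\ell^2$ with the following properties.*

1. *The law of $(\mathcal P(X-x),R)/s_j$, divided by $\pi_x(s_j)$, converges vaguely to the image of $\nu$ under $z\mapsto(\mathcal Pz,\|z\|)$.*
2. *For $z\in S$ and $s\in2^{\mathbb Z}$, we have $\mathcal Pm_s(z)=0$, and $\mathcal P\Sigma_s(z)\mathcal P$ depends on neither $z$ nor $s$.*

*Proof.* Put $A_j=(A-x)/s_j$. By doubling, $A_j\cap B(0,l)$ has a $1/l$-net whose size $N_l$ is bounded independently of $j$. List a basis of $V$, followed by these nets for $l=1,2,\dots$, and apply the Gram–Schmidt procedure. This defines a linear isometry $O_j$ from the closed span of $V\cup A_j$ into $V\oplus\ell^2$. It fixes $V$ and maps the $l$th net into $V\oplus\mathbb R^{N_1+\dots+N_l}$. Consequently, $\bigcup_jO_j(A_j\cap B(0,M))$ is totally bounded for every $M$.

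Let $\nu_j$ be the image of $\mu|_A/\pi_x(s_j)$ under $y\mapsto O_j(y-x)/s_j$. By Prokhorov's theorem and diagonalization, a subsequence converges to a measure $\nu$ against bounded continuous functions of bounded support. Each $z\in S$ is a limit of points $O_j(y_j-x)/s_j$ with $y_j\in A$. Hence (5) shows that $\nu$ is $d(x)$-uniform, and it gives the first assertion.

Doubling controls the tails of the Gaussian integrals. Therefore $\mathcal Pm_{j+l}(y_j)$ and $\mathcal P\Sigma_{j+l}(y_j)\mathcal P$ converge to the corresponding moments of $\nu$ at $z$ and scale $2^{-l}$. By Lemma A.4, the first limit vanishes and the second is independent of $l$. Letting the scale tend to infinity in (4) shows that it is also independent of $z$. ∎

**Lemma A.6 (Splitting).** *Let $\nu$ be $d$-uniform, with $0<d<\infty$, and satisfy assertion 2 of Lemma A.5. Let $P_0$ be the projection onto the closed linear span of $S$, and put $\mathcal T=P_0V$ and $k=\dim\mathcal T$. Then:*

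1. *$S+\mathcal T=S$.*
2. *Either $k=d$ or $k\le d-1$.*
3. *For $v\in V$ and $r>0$, under $r^{-d}\nu|_{B(0,r)}$ the pair $(\langle z,v\rangle/\|z\|,\|z\|/r)$ has the law of $(\|P_0v\|\zeta_d,\varrho_d)$.*

*Proof.* Fix $v\in V$ and put $w=P_0v$. The vectors $v$ and $w$ define the same functional on the span of $S$.

*Step 1: the variance in direction $w$.* Apply (3) at the origin, and let $s\to\infty$ through $2^{\mathbb Z}$. For $z\in S$,
$$\langle(\Sigma_s(0)-I)v,z\rangle=O(\|z\|^2/s)\to0.$$
The operators $\Sigma_s(0)$ are bounded, so the convergence to zero extends to the closed span of $S$. Taking $z=w$ gives $\langle\Sigma_s(0)v,v\rangle\to\|w\|^2$.

By hypothesis, it follows that $\langle Z,w\rangle$ has mean zero and variance $\|w\|^2$ under every $Q_{s,z}$ with $z\in S$ and $s\in2^{\mathbb Z}$. Put
$$\kappa_s(y)=-\partial_w^2G_s(y)=s^{-2}\big(\|w\|^2-s^{-2}\langle y,w\rangle^2\big)G_s(y).$$
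Then
$$\int\kappa_s(y-z)\,\nu(dy)=0,\qquad z\in S,\quad s\in2^{\mathbb Z}. \tag{7}$$

*Step 2: small translations.* Let $\chi\ge0$ be Lipschitz with bounded support, and equal to one on $B(0,M)$. The function
$$g_s(t)=\iint\chi(y)\chi(z)G_s(y-z+tw)\,\nu(dy)\,\nu(dz)$$
is smooth and even. It is positive definite because the Gaussian kernel is. Bochner's theorem gives $g_s(0)-g_s(t)\le-g_s''(0)t^2/2$. By (7),
$$-g_s''(0)=-\frac12\iint\{\chi(y)-\chi(z)\}^2\kappa_s(y-z)\,\nu(dy)\,\nu(dz)\le Cs^d.$$
For the last bound, one of $y,z$ must lie in the support of $\chi$, and $\int\|y-z\|^2|\kappa_s(y-z)|\nu(dy)\le Cs^d$ for $z\in S$.

On the other hand, $2\chi(y)\chi(z)\le\chi(y)^2+\chi(z)^2$ gives
$$g_s(t)\le\frac12\int\chi(z)^2\{u_s(z+tw)+u_s(z-tw)\}\,\nu(dz).$$
Every ball of radius $r$, wherever it is centred, has mass at most $(2r)^d$. Thus $u_s/(c_ds^d)$ is bounded by $2^d$, and it converges pointwise to $1_S$ as $s\to0$. Also $g_s(0)/(c_ds^d)\to\int\chi^2d\nu$. Letting $s\to0$ through $2^{\mathbb Z}$, we conclude that
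$$\nu\{z\in B(0,M):z+tw\notin S\}\le C_Mt^2. \tag{8}$$

*Step 3: invariance.* A $d$-uniform measure is comparable to the $d$-dimensional Hausdorff measure $\mathscr H^d$ on its support [8]. Let
$$D=\{z\in S:\|z\|<M,\ z+w\notin S\}.$$
For $z\in D$, some point $z+iw/N$ with $0\le i<N$ belongs to $S$ while the next one does not. Thus $D$ is covered by $N$ translates of
$$\{z\in S\cap B(0,M+\|w\|):z+w/N\notin S\}.$$
By (8) and the translation invariance of Hausdorff measure, $\mathscr H^d(D)\le C/N$ for every $N$. So $D$ is null. It is also relatively open in $S$, and is therefore empty. This proves assertion 1.

*Step 4: the limiting law.* Let $\mathcal T'\subset\mathcal T$ be a subspace of dimension $k'$. Write $z=p+q$ with $p\in\mathcal T'$ and $q\perp\mathcal T'$. Since $\mathcal T'\subset S$, the function $u_s$ is constant on $\mathcal T'$ for every $s>0$. By (6), the projection of $Q_{s,0}$ onto $\mathcal T'$ is standard normal. Equivalently, for bounded Borel sets $D\subset\mathcal T'$ of volume $|D|$,
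$$\int_{\{p\in D\}}e^{-\|q\|^2/(2s^2)}\,d\nu=c|D|s^{d-k'}.$$
The left side is nondecreasing in $s$, so $k'\le d$. Uniqueness of Laplace transforms gives
$$\nu\{p\in D,\ \|q\|\le r\}=c'|D|r^{d-k'},\qquad r>0. \tag{9}$$

Take $\mathcal T'=\mathcal T$, and suppose that $0<d-k<1$. By (9), $S$ contains points $z_0=p_0+q_0$ with $\|q_0\|$ arbitrarily large. For these points,
$$1=\nu(B(z_0,1))\le C\{(\|q_0\|+1)^{d-k}-(\|q_0\|-1)^{d-k}\}\to0.$$
This contradiction proves assertion 2.

Assertion 3 is immediate if $w=0$. Otherwise, take $\mathcal T'=\mathbb Rw$ in (9). For $d>1$, the pair $(p,\|q\|)$ has density proportional to $\|q\|^{d-2}$ on the half-plane, and polar coordinates give the stated law. For $d=1$, the measure is a multiple of Lebesgue measure on $\mathbb Rw$. ∎

### A.4 Proofs of main theorems

**Proof of Theorem 3.1.** It suffices to consider almost every $x$ in a regular set. Put
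$$\mathcal H_x=\bigcup_{j\in J_x}(s_{j+1},s_j],$$
which has logarithmic density one. Write $h_n=r_ns_{j_n}$ with $j_n\in J_x$ and $r_n\in(1/2,1]$, and fix $K$.

Every subsequence has a further subsequence along which $r_n$ converges and Lemma A.5 applies. The limit $\nu$ charges neither the origin nor the spheres centred there. By Lemma A.6, for $v\in V$ the conditional law of $(\langle U,v\rangle,R/h_n)$ converges to that of $(\|P_0v\|\zeta_d,\varrho_d)$. Taking second moments gives
$$d\langle\Gamma v,v\rangle=\|P_0v\|^2\le\|v\|^2.$$
The limiting law is thus determined by $\Gamma$, so the whole sequence converges. Since $\bigcup_K\mathcal F^K$ is dense and $\|U\|=1$, assertions 1 and 3 follow.

The same identity shows that $\mathcal P_K\Gamma\mathcal P_K$ has rank $\dim P_0V$, which is $d$ or at most $d-1$. These ranks increase to $\operatorname{rank}\Gamma$, which proves assertion 2. The last claim follows from $\mathbb E\zeta_d=0$ by passing to subsequences. ∎

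**Proof of Theorem 3.2.** *Assertion 1.* Fix $K$ and $\epsilon\in(0,1/2)$, and put $s^2=1-\epsilon/2$. By Egorov's theorem, it suffices to work on a compact set $A$ of curves of infinite order on which
$$\delta(h)=\sup_{x\in A}\frac{\pi_x(sh)}{\pi_x(h)}\to0.$$

For $y\in E$, let
$$A_y=\{x\in A:\|x-y\|\le h,\ \|\mathcal P(x-y)\|^2>(1/2+\epsilon)h^2\}.$$
Partition $A_y$ into at most $N=N(K,\epsilon)$ Borel sets $D$ with $\operatorname{diam}\mathcal PD\le\sqrt\epsilon\,h$. For any probability measure $\sigma$ on $D$,
$$\iint\|x-x'\|^2\,d\sigma\,d\sigma\le\epsilon h^2+2\int\|(I-\mathcal P)(x-y)\|^2\,d\sigma\le(1-\epsilon)h^2.$$
By Markov's inequality, $\|x-x'\|\le sh$ with $\sigma\otimes\sigma$-probability at least $\epsilon/2$.

Let $I_D=\int_D\pi_x(sh)^{-1}\mu(dx)$, which is finite by compactness. If $I_D>0$, take $\sigma(dx)=\mu|_D(dx)/\{I_D\pi_x(sh)\}$. By symmetry, at the cost of a factor two we may restrict to pairs with $\pi_{x'}(sh)\ge\pi_x(sh)$. Therefore
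$$\frac\epsilon2\le\frac2{I_D^2}\int_D\frac{\mu(B(x,sh))}{\pi_x(sh)^2}\,\mu(dx)=\frac2{I_D}.$$
Thus $I_D\le4/\epsilon$.

Put $p_h(x)=\Pr\{\|\mathcal P(X-x)\|^2>(1/2+\epsilon)h^2\mid R\le h\}$. Fubini's theorem gives
$$\int_Ap_h\,d\mu=\int\!\!\int_{A_y}\frac{\mu(dx)}{\pi_x(h)}\,\mu(dy)\le\frac{4N\delta(h)}\epsilon\to0.$$
On $A$ we have
$$\operatorname{tr}(\mathcal P\Gamma_h\mathcal P)\le(1/2+\epsilon)s^{-2}+p_h+\delta(h).$$
Since $\epsilon$ is arbitrary, convergence in measure follows. The bound on $\operatorname{tr}\Gamma$ follows by taking almost everywhere convergent subsequences and letting $K\to\infty$.

*Assertion 2.* Identify a line parallel to $\phi$ with $\mathbb R$, and suppose that the curves in question occupy positive length on it. Choose a compact subset $A$ of positive length on which the small ball ratios, $\langle\beta_h,\phi\rangle$ and $\langle\Gamma_h\phi,\phi\rangle$ converge uniformly, with continuous limits. Place the origin at a Lebesgue density point of $A$. Let $b$ and $g>0$ be the two limiting moments there.

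The radius
$$r_p(t)=\min\{h:\pi_t(h)\ge p\}$$
is 1-Lipschitz in $t$. It is positive on $A$, and $\sup_Ar_p\to0$ as $p\to0$. Call $\rho$ a *profile* if it is a locally uniform limit of functions $r_{p_n}(\ell_n\,\cdot)/\ell_n$ with $r_{p_n}(0)\le\ell_n\to0$. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence.

Suppose that a profile $\rho$ is positive and differentiable at $t$, and let $t'\in\mathbb R$. Choose $t_n,t_n'\in A$ with $t_n/\ell_n\to t$ and $t_n'/\ell_n\to t'$. Condition on the ball $B(t_n,r_{p_n}(t_n))$, and measure $R$ and $U$ from its centre. Then $R/\ell_n\to\rho(t)$ in probability.

Let $a$ belong to the support of a subsequential limit law of $\langle U,\phi\rangle$, and define $\Delta\ge0$ by
$$\Delta^2=\rho(t)^2-2a\rho(t)(t'-t)+(t'-t)^2.$$
For every $\epsilon>0$, along that subsequence, $\pi_{t_n'}((\Delta+\epsilon)\ell_n)\ge cp_n$ eventually. The order is uniformly infinite on $A$, so $\pi_{t_n'}((\Delta+2\epsilon)\ell_n)\ge p_n$ eventually. Hence $\rho(t')\le\Delta$ for every $t'$, with equality at $t'=t$. Differentiation gives $a=-\rho'(t)$.

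The limit law is therefore a point mass, and
$$\rho'(t)=-b,\qquad g=b^2.$$
Taking $\ell_n=r_{p_n}(0)$ produces a profile with $\rho(0)=1$, so $b\ne0$. After reversing $\phi$ if necessary, $b>0$. Every profile with $\rho(t_0)>0$ then satisfies
$$\rho(t)=\rho(t_0)+b(t_0-t),\qquad t\le t_0.$$

By compactness, there is $\ell_0>0$ such that, whenever $r_p(0)\le\ell\le\ell_0$,
$$r_p(-\ell)\ge b\ell/2\quad\Longrightarrow\quad r_p(-2\ell)\ge b\ell.$$
Likewise, for small $p$ the premise holds at $\ell=r_p(0)$. Fix $\ell_1\le\ell_0$. For every small $p$, repeated doubling yields $\ell\in(\ell_1/2,\ell_1]$ with
$$b\ell/2\le r_p(-\ell)\le\operatorname{dist}(-\ell,A)+\sup_Ar_p.$$
This is impossible if $\ell_1$, and then $p$, are small enough. The final claim follows by disintegrating $\mu$ along the lines parallel to $\phi$. ∎

**Proof of Theorem 3.3.** Necessity follows from Theorems 3.1 and 3.2, together with Jensen's inequality $\beta\otimes\beta\le\Gamma$. For sufficiency, we first construct two building blocks for finite order.

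*A helix.* For $a>1$, there is a curve $\Psi:[0,1]\to\ell^2$ with $\Psi(0)=0$ and $\|\Psi(t)-\Psi(s)\|=|t-s|^{1/a}$ [17]. Let $X=\Psi(T)$ with $T$ uniform. At interior points, $\pi_x(h)=2h^a$ for small $h$. By polarization,
$$\langle\Psi(t+\delta)-\Psi(t),\Psi(s)\rangle=O(|\delta|^{\min(1,2/a)})=o(|\delta|^{1/a}).$$
Thus the unit chords tend weakly to zero.

*A slowly turning line.* Fix a unit vector $e$ and $\lambda\in[0,1]$. Choose unit vectors $w_j$ such that $\|w_{j+1}-w_j\|\le1/j$ and $w_j\to\sqrt\lambda\,e$ weakly. To obtain them, take $w_j=\sqrt\lambda\,e+\sqrt{1-\lambda}\,\eta_j$, where $\eta_j$ moves by arcs of length $1/j$ along the quarter circles joining consecutive members of an orthonormal sequence in $e^\perp$.

For $j\ge j_0$, take independent digits $D_j\in\{0,\dots,j^2-1\}$ with
$$\Pr(D_j=i)\propto\min(i+1,j^2-i)^{\epsilon_j},\qquad \epsilon_j=(\log j)^{-1/2}.$$
Set
$$\ell_j=\prod_{i=j_0}^ji^{-2},\qquad T=\sum_j\ell_jD_j,\qquad X=\sum_j\ell_jD_jw_j.$$
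The probability that $\min(D_j,j^2-1-D_j)<j\log j$ is $O((\log j/j)^{1+\epsilon_j})$, which is summable. For large $j_0$, with positive probability this happens for no $j$. Fix such a realization $(t,x)$. It satisfies
$$\operatorname{dist}(t,\ell_i\mathbb Z)\ge c\ell_i(\log i)/i,\qquad i\ge j_0.$$

If the digits of $X$ and $x$ agree before index $i$, then
$$\|X-x-(T-t)w_i\|\le\sum_{l>i}\ell_{l-1}\frac{l-i}{i}\le\frac{C\ell_i}i.$$
If they first differ at $i$, both $|T-t|$ and $R$ are therefore at least $c\ell_i(\log i)/i$, provided $j_0$ is large.

Put $b_j=\ell_j\sqrt{\log j}/j$, and for small $h$ choose $j$ with $b_j\le h<b_{j-1}$. Fix $M$. Eventually, either of the inequalities $R\le Mh$ and $|T-t|\le Mh$ forces all digits before $j$ to agree. It then implies, uniformly,
$$X-x=(T-t)w_j+o(h).$$

Divide the window $[t-Mh,t+Mh]$ into cells of length $\ell_{j+1}=o(h)$. The mass of a cell is proportional to the product of the probabilities of its $j$th and $(j+1)$th digits.

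- The first factor is asymptotically constant, because the $j$th digit varies by $O(j\sqrt{\log j})=o(j\log j)$ on the window.
- The second factor is proportional to the power $\epsilon_{j+1}$ of the rounded distance to $\ell_j\mathbb Z$. Outside a fraction $O(\delta)+o(1)$ of the window, this distance is at least $\delta$ times its maximum on the window. Since $\epsilon_{j+1}\to0$, the factor divided by its maximum tends to one in mean.

After normalization, the law of $(\langle X-x,v\rangle,R)/h$ therefore converges vaguely to the image of Lebesgue measure under $t\mapsto(\sqrt\lambda\langle e,v\rangle t,|t|)$.

*Case (a).* Write $d\Gamma=\sum_{i\le k}\lambda_ie_i\otimes e_i$, with orthonormal $e_i$ and $\lambda_i\in(0,1]$. In mutually orthogonal infinite-dimensional subspaces, take independent turning lines with parameters $(e_i,\lambda_i)$. If $d-k=1$, add a line with $\lambda=0$. If $d-k>1$, add a helix with $a=d-k$. Let $X$ be the sum.

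On a set of positive probability, the normalized law of $(\langle X-x,v\rangle,R)/h$ converges to the image of $dt_1\cdots dt_k\,d(q^{d-k})$ under
$$(t,q)\mapsto\Big(\sum_i\sqrt{\lambda_i}\langle e_i,v\rangle t_i,\ \sqrt{|t|^2+q^2}\Big).$$
Here $q\ge0$, and $q=0$ if $d=k$. The measure is homogeneous of degree $d$, so the order is $d$.

By homogeneity, directional moments may be computed with a Gaussian radial weight. Under that weight the $t_i$ are independent standard normal variables, and $q^2$ is an independent $\chi^2_{d-k}$ variable. Hence $t_i^2/(|t|^2+q^2)$ has mean $1/d$, while first and mixed moments vanish. The type is $(d,0,\Gamma)$.

*Case (b).* We first note that finite-dimensional moments $\beta'\otimes\beta'\le\Gamma'$ are realized by a random vector $W$ with constant squared norm $\operatorname{tr}\Gamma'$. Diagonalize $\Gamma'-\beta'\otimes\beta'=\sum_i\sigma_ie_i\otimes e_i$, and let $\sigma=\sum_i\sigma_i$. If $\sigma=0$, take $W=\beta'$. Otherwise, with probability $\sigma_i/\sigma$ take $W=\beta'+\vartheta e_i$, where $\vartheta$ has mean zero and takes its values in the two roots of
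$$\vartheta^2+2\langle\beta',e_i\rangle\vartheta=\sigma.$$
Then $\mathbb E\vartheta^2=\sigma$, and $W$ has the required moments and norm.

Put $R_j^2=1/(j+1)$ and $\rho_j=\sqrt2R_{j+1}$. For $j\ge j_0$, choose integers $1\le K_j\le j$ that tend to infinity so slowly that
$$\rho_j\le\rho_{i-1}-\rho_i\qquad\text{for }0\le i\le K_j.$$
There are random vectors $W_j\in\mathcal F^{K_j}$ with
$$\|W_j\|^2=t_j:=1-R_j^2/\rho_j^2\to1/2,$$
whose first two moments tend weakly to $\beta$ and $\Gamma$. Indeed, apply the preceding construction to $\sqrt{2t_j}\,\mathcal P_{K_j}\beta$ and $2t_j\mathcal P_{K_j}\Gamma\mathcal P_{K_j}$, after adding to the latter the nonnegative multiple of $\phi_{K_j}\otimes\phi_{K_j}$ that makes its trace $t_j$.

Consider a rooted tree in which every node of depth $j$ has $(j+1)!$ children, and let $N_j$ be the number of nodes of depth $j$. Assign distinct basis vectors $e_\alpha$ to the nodes, using indices greater than $j$ at depth $j$. Place a node $\alpha$ of depth $j$ at
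$$n_\alpha=\sum_{l=1}^j(R_{l-1}^2-R_l^2)^{1/2}e_{\alpha|l},$$
where $\alpha|l$ is its ancestor of depth $l$. Each infinite branch converges to a point, which we call a leaf.

Give the leaves their uniform probability measure. To each node $\alpha$ of depth $j\ge j_0$, attach a cloud of mass $1/(j!N_j)$ distributed as $n_\alpha+\rho_jW_j$. Let $\mu$ be the normalized sum of these measures.

Fix a leaf $x$. We record three distances.

- The cloud at $x|j$ is at distance exactly $\rho_j$.
- A leaf whose last common ancestor with $x$ has depth $i$ is at distance $\rho_{i-1}$.
- A cloud of depth $l$ whose last common ancestor with $x$ has depth $i<l$ is at distance at least $\rho_i$. If $i\le K_l$, the triangle inequality gives the bound $\rho_{i-1}-\rho_l\ge\rho_i$. Otherwise, orthogonality gives the squared distance $2R_i^2-2(R_l^2-R_{l+1}^2)\ge\rho_i^2$.

For $\rho_j\le h<\rho_{j-1}$, the ball $B(x,h)$ thus contains the cloud at $x|j$. Before normalization, its remaining mass is at most
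$$\frac1{N_{j+1}}+\frac1{N_j}\sum_{l>j}\frac1{l!}=o\Big(\frac1{j!N_j}\Big).$$
Since $\rho_j/\rho_{j-1}\to1$, the order of $x$ is infinite. On the dominant cloud,
$$U=W_j-(x-n_{x|j})/\rho_j,$$
and the second term tends weakly to zero. Every leaf therefore has type $(\infty,\beta,\Gamma)$. ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 4.1.** By Theorem 3.1, every limit point of the $K\times K$ matrix along $\mathcal H_x$ has rank at most $d<K$. This proves the first assertion.

For the second, only infinite order remains. If the $j$th score has a conditional density, Theorem 3.2 gives $\Gamma\phi_j=0$ almost everywhere on the curves with a type of infinite order. If $\mu$ is absolutely continuous with respect to a Gaussian measure, apply the same theorem to each covariance eigenvector with positive eigenvalue. The remaining scores are almost surely constant, so $\Gamma=0$ at almost every such curve. ∎

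**Proof of Corollary 4.2.** On $\{R\le h\}$ we have $g(X)-g(x)=R\langle U,g'(x)\rangle+o(h)$. Pass to a subsequence in $\mathcal H_x$ along which $\Gamma_h$ converges. By Theorem 3.1,
$$\mathbb E\{(R/h)\langle U,g'(x)\rangle L(R/h)\mid R\le h\}\to0,$$
while $\mathbb E\{L(R/h)\mid R\le h\}\to\mathbb EL(\varrho_d)>0$. This proves the first assertion.

Apply it to each $F(y|\cdot)$. The resulting differences are $o(h)$ for every $y$ and $O(h)$ uniformly in $y$. Since $K_\tau$ is Lipschitz, dominated convergence in (1) proves the second assertion. ∎

**Proof of Corollary 4.3.** By Theorem 3.1, there are bandwidths $t_i\to0$, unit vectors $v_i\in\mathcal F^K$ and positive numbers $\delta_i\to0$ such that $\langle\Gamma_{t_i}v_i,v_i\rangle\le\delta_i$. Let $\psi$ be smooth, with $|\psi|\le1$, $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. For a small constant $c$, the function
$$g_i(y)=c\,t_i\,\psi(\|y-x\|^2/t_i^2)\,\langle v_i,y-x\rangle$$
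belongs to $\mathcal G$. It satisfies
$$g_i'(x)=ct_iv_i,\qquad \mathbb Eg_i(X)^2\le c^2t_i^4\pi_x(t_i)\delta_i.$$

Take $n_i=\lfloor\{t_i^4\pi_x(t_i)\delta_i\}^{-1}\rfloor$. The Kullback–Leibler divergence between the samples under $g_i$ and under $0$ is at most $c^2/2$. Le Cam's two-point bound shows that the minimax risk at sample size $n_i$ is at least a constant times $t_i$.

Since the order is finite, $n_i(\epsilon t_i)^4\pi_x(\epsilon t_i)\to\infty$ for every $\epsilon>0$. Hence $h_{n_i}^*/t_i\to0$, which proves the claim. ∎
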